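# A SHORT REGRET ANALYSIS OF COMBINATORIAL DUELING BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the regret bounds for LinCDB and NCDB, the two algorithms of the paper *Combinatorial Dueling Bandits* [CDB]. A duel has two possible outcomes, and the estimates they lead to are close. Summing over these two outcomes produces a supermartingale, so the proof needs no self-normalized inequality, Gaussian mixture or sub-Gaussian estimate. The neural case reduces to the linear case by comparing loss values.

The main theorem of [CDB] is false as printed, and we give three one-dimensional counterexamples. We prove its $\widetilde O(\frac{d}{\kappa_\mu}\sqrt{Tk})$ bound, with the original constants and exploration bonus, after one correction for each counterexample.

## 1 INTRODUCTION

In a *combinatorial dueling bandit*, a learner repeatedly picks two lists of $k$ arms and sees which arm wins at each position. The main result of [CDB], its Theorem 1, is an explicit regret bound for linear scores. Its Theorem 2 treats scores fitted by a wide neural network.

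Both proofs follow the usual route for generalized linear bandits. They linearize the likelihood equation, isolate a vector-valued noise martingale, and apply the self-normalized inequality of Abbasi-Yadkori et al. (2011), which rests on a Gaussian mixture argument. The neural proof must also control how the network's gradients move during training.

We work with the *value* of the loss, which removes these steps.

1. **Linear scores.** The excess loss of the true parameter is controlled by a sum of two terms, one for each outcome of the next duel. The only probabilistic tool is Ville's inequality. The entire proof is Appendix B.
2. **Neural scores.** The trained network nearly minimizes the loss of its linearization, so the linear argument applies to it. No estimate of gradients at the trained parameters is needed.

**What is proved.** Section 5 refutes the printed form of [CDB, Theorem 1] in three ways. Each corresponds to a gap in the original proof.

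| Gap in [CDB] | Correction |
|---|---|
| Its Lemma 6 uses $\lambda\ge k\kappa_\mu D^2$, while the theorem bounds $\lambda$ from above. | Require $k\le72T$ or $\lambda\ge k\kappa_\mu D^2/2$. Otherwise add a term $\widetilde O(dk/\kappa_\mu)$. |
| Its Lemma 3 drops the regularization bias $\lambda\theta$. | Read the undefined $L$ in its hypothesis $\lambda\le\kappa_\mu/L^2$ as a bound on the norm of $\theta$, and take $\delta\le0.95$. |
| Its Eq. 15 uses $\dot\mu\ge\kappa_\mu$ at estimated parameters, though this is assumed only at the true one. | Add a penalty to the loss that vanishes wherever $\dot\mu\ge\kappa_\mu$. |

A reader who grants the curvature assumption behind Eq. 15 can keep the original loss (Remark 1).

## 2 PROBLEM SETTING

**Super arms and rewards.** Round $t$ presents contexts $\mathcal X_t=\{x_{t,1},\dots,x_{t,N}\}\subset\mathcal X\subset\mathbb R^d$. A super arm is an ordered list $S=(s_1,\dots,s_k)$ of distinct arms. Under a score function $r$, its reward in round $t$ is $f(S,r)=\sum_i r(x_{t,s_i})$. The learner picks two super arms $S_t^1,S_t^2$, which may overlap. Their $i$-th contexts are $x^1_{t,i}$ and $x^2_{t,i}$.

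**Stochastic preference model.** Let $r^*$ be the unknown score function and $\mu(a)=1/(1+e^{-a})$. Given the past and the chosen lists, the outcomes $y_{t,1},\dots,y_{t,k}\in\{0,1\}$ are independent, and $y_{t,i}$ has mean $\mu(r^*(x^1_{t,i})-r^*(x^2_{t,i}))$. We call a difference of two scores a *gap*, and abbreviate $\kappa_\mu$ to $\kappa$. Appendix D treats other link functions.

**Assumption 1.** *For all $x,x'\in\mathcal X$, we have $\dot\mu(r^*(x)-r^*(x'))\ge\kappa>0$ and $\|x-x'\|\le D$.*

Define $M\ge0$ by $\dot\mu(M)=\kappa$. All true gaps then lie in $[-M,M]$. Since $1/\kappa=2+2\cosh M\ge4+M^2$,

$$\kappa\le\frac14,\qquad M\le\frac1{4\kappa}.\tag{1}$$

**Performance measure.** Let $S_t^*$ maximize $f(\cdot,r^*)$. We bound the average regret, which dominates the weak regret:

$$Reg_T=\sum_{t=1}^Treg_t,\qquad reg_t=f(S_t^*,r^*)-\tfrac12\big(f(S_t^1,r^*)+f(S_t^2,r^*)\big).$$

## 3 LINEAR COMBINATORIAL DUELING BANDITS

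Here $r^*(x)=\theta^\top\psi(x)$ with $\psi(x)=x$. We keep the symbol $\psi$ because Section 4 uses another feature map.

### 3.1 THE LINCDB ALGORITHM

Fix $\lambda>0$ and $\delta\in(0,1)$, and put

$$z_{t,i}=\psi(x^1_{t,i})-\psi(x^2_{t,i}),\qquad V_t=\frac\lambda\kappa I+\sum_{s\le t}\sum_{i\le k}z_{s,i}z_{s,i}^\top,\qquad \gamma_t=\log\frac{\det V_t}{\det V_0}.$$

The loss of a fitted gap $a$ on an outcome $y$ is

$$\ell_y(a)=\log(1+e^a)-ya+\frac\kappa2\big(|a|-M\big)_+^2.\tag{2}$$

The first two terms are the cross-entropy used in [CDB], and the last is our penalty. We use three immediate properties.

- **(P1)** The function $\ell_y(a)-\kappa a^2/2$ is convex.
- **(P2)** $\ell_0(a)-\ell_1(a)=a$.
- **(P3)** $e^{-\ell_1(a)}\le\mu(a)$ and $e^{-\ell_0(a)}\le1-\mu(a)$, with equality when $|a|\le M$.

In round $t$, LinCDB sets $r_t(x)=\theta_t^\top\psi(x)$, where $\theta_t$ minimizes

$$\mathcal L_t(u)=\frac\lambda2\|u\|^2+\sum_{s<t}\sum_{i\le k}\ell_{y_{s,i}}(u^\top z_{s,i}).\tag{3}$$

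It then selects

$$S_t^1\in\arg\max_Sf(S,r_t),\qquad S_t^2\in\arg\max_S\Big[f(S,r_t)+\rho_t\sum_{i\le k}\big\|\psi(x_{t,s_i})-\psi(x^1_{t,i})\big\|_{V_{t-1}^{-1}}\Big].\tag{4}$$

As observed in [CDB], the second maximization is an assignment problem. The exploration weight is the original one, $\rho_t=\beta_t/\kappa$, where

$$\beta_t=\sqrt{2\log(1/\delta)+\Gamma_t},\qquad \Gamma_t=d\log\Big(1+\frac{tkD^2\kappa}{d\lambda}\Big).$$

### 3.2 REGRET ANALYSIS

**Lemma 1.** *Let $r^*=\theta^\top\psi$ for a fixed finite-dimensional feature map $\psi$, and let the super arms be chosen by any non-anticipating rule. With probability at least $1-\delta$, for all $t\ge1$,*

$$\kappa^2\|\theta-\theta_t\|_{V_{t-1}}^2\le\kappa\lambda\|\theta\|^2+\tfrac12\log(1/\delta)+\tfrac12\gamma_{t-1}.$$

Let $U_T=\frac3\kappa\beta_T\sqrt{2Tk\Gamma_T}$. This is exactly the bound stated in [CDB, Theorem 1].

**Theorem 1** (LinCDB). *Suppose that Assumption 1 holds and*

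$$\kappa\lambda\|\theta\|^2\le\tfrac32\log(1/\delta).\tag{5}$$

*With probability at least $1-\delta$, for all $T\ge1$,*

$$Reg_T\le\frac12U_T+\frac{k\Gamma_T}{4\kappa}.\tag{6}$$

*On the same event, whenever $k\le72T$ or $\lambda\ge k\kappa D^2/2$,*

$$Reg_T\le U_T=\widetilde O\Big(\frac d\kappa\sqrt{Tk}\Big).$$

The hypothesis $\lambda\le\kappa/L^2$ of [CDB] implies (5) when $\|\theta\|\le L$ and $\delta\le0.95$. Indeed, the left side of (5) is then at most $\kappa^2\le1/16$.

**Remark 1** (The original loss). Run the algorithm without the penalty. Let $E$ be the event that, in every round $t\le T$, all fitted gaps on past duels lie in $[-M,M]$. This says that $\dot\mu\ge\kappa$ on those duels along the segment from $\theta$ to $\theta_t$, which [CDB, Eq. 15] takes for granted.

On $E$ the nonnegative penalty vanishes at each estimate, so the estimate also minimizes (3). Lemma 1 allows any selection rule, and the rest of the proof is deterministic. Hence the original algorithm satisfies the same bounds on $E$, outside an event of probability $\delta$. We do not claim that $E$ is likely.

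## 4 NEURAL COMBINATORIAL DUELING BANDITS

We now allow a nonlinear $r^*$. The $TN$ contexts are fixed before the network is initialized.

### 4.1 NEURAL NETWORK

Consider the network of depth $L$ and width $m$ given by

$$h(x;w)=\sqrt m\,\mathbf W_L\operatorname{ReLU}(\cdots\operatorname{ReLU}(\mathbf W_1x)).$$

Its initialization $w_0$ is that of Zhou et al. (2020). Each hidden matrix has two identical diagonal blocks with independent $N(0,4/m)$ entries. The last layer is $(v^\top,-v^\top)$, where $v$ has independent $N(0,2/m)$ entries. Set

$$h_u(x)=h(x;w_0+u/\sqrt m),\qquad\psi(x)=\nabla_wh(x;w_0)/\sqrt m.$$

Training returns a global minimizer $u_t$ of

$$\mathcal N_t(u)=\frac\lambda2\|u\|^2+\sum_{s<t}\sum_{i\le k}\ell_{y_{s,i}}\big(h_u(x^1_{s,i})-h_u(x^2_{s,i})\big).\tag{7}$$

These normalizations are the ones used in the proofs of [CDB, Appendix E].

### 4.2 THE NCDB ALGORITHM

**Definition 1.** *The effective dimension is $\widetilde d=\log\det(I+\frac\kappa\lambda\mathbf H')$, where*

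$$\mathbf H'=\sum_{t\le T}\sum_{i<j}\big(\psi(x_{t,i})-\psi(x_{t,j})\big)\big(\psi(x_{t,i})-\psi(x_{t,j})\big)^\top.$$

Given a parameter $B$, NCDB applies rule (4) with $r_t=h_{u_t}$ and

$$\rho_t=\rho=\frac1\kappa\sqrt{\widetilde d+2\log(1/\delta)}+B\sqrt{\frac\lambda\kappa}+1.$$

### 4.3 REGRET ANALYSIS

Let $\mathbf H$ be the neural tangent kernel matrix of the contexts (Zhou et al., 2020, Definition 4.1), and let $\mathbf h$ be the vector of their true scores.

**Assumption 2.** *Every context satisfies $|r^*(x)|\le1$, $\|x\|=1$ and $x_j=x_{j+d/2}$ for $j\le d/2$. Moreover, $\mathbf H\succeq\lambda_0I$ with $\lambda_0>0$, $\sqrt{2\mathbf h^\top\mathbf H^{-1}\mathbf h}\le B$, and $\lambda\ge\kappa$.*

**Lemma 2.** *Let Assumptions 1 and 2 hold, let $m\ge\operatorname{poly}(T,L,N,1/\kappa,1/\lambda_0,\log(1/\delta))$, and put $\varepsilon=\kappa/(100T^2k^2)$. With probability at least $1-\delta$, for all $t\le T$ and $x,x'\in\mathcal X_t$,*

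$$\big|(r^*-r_t)(x)-(r^*-r_t)(x')\big|\le\rho\|\psi(x)-\psi(x')\|_{V_{t-1}^{-1}}+2\varepsilon.$$

**Theorem 2** (NCDB). *Under the hypotheses of Lemma 2, with probability at least $1-\delta$,*

$$Reg_T\le3\rho\sqrt{Tk\widetilde d}+\frac{k\widetilde d}{2\kappa}+1.\tag{8}$$

*If $k\le6T$, the right side is at most $3\rho\sqrt{2Tk\widetilde d}+1$.*

The bound of [CDB, Theorem 2] is $3\rho\sqrt{2c_0Tk\widetilde d}+1$, and its proof takes $c_0\ge1$. For $k\le6T$ we therefore recover it without the factor $c_0$. The argument of Remark 1 applies here as well.

## 5 COUNTEREXAMPLES

Take $d=1$, $\mathcal X=\{0,D\}$, $\theta>0$, $\kappa=\dot\mu(D\theta)$ and $\delta=1/4$. Every round offers $k$ arms at each of the two points. Since $\theta_1=0$, rule (4) pairs each arm of $S_1^1$ with an arm at the other point. Thus $reg_1=kD\theta/2$, with or without the penalty.

All three examples satisfy $\lambda\le\kappa/D^2$, the hypothesis stated in the appendix of [CDB]. Each respects two of our corrections and omits the third.

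**Large super arms.** Let $D=\theta=1$, $\lambda=\kappa$ and $T=1$. The regret is $k/2$, whereas $U_1=O(\sqrt k\log k)$. The bound fails for large $k$.

**Unbounded parameter.** Let $k=T=1$, $\theta=1/D$ and $\lambda=\kappa/D^2$. The regret is $1/2$. But $\Gamma_1=\log(1+D^4)$, so $U_1\to0$ as $D\to0$.

**Unpenalized loss.** Let $k=D=\theta=1$. For a large integer $a$, take $\lambda=1/(a(1+e^a))$ and $T=a^3$. With probability $1/(1+e)>\delta$, the worse arm $0$ wins the first duel. The unpenalized loss is then $\log(1+e^u)+\lambda u^2/2$, whose minimizer is $-a$.

We have $V_1\ge1$ and $\beta_t=O(\sqrt a)$ for all $t\le T$. The bonus is therefore smaller than $a$, and the algorithm compares arm $0$ with itself. This changes neither the estimate nor $V_t$, so it repeats until round $T$. Hence $Reg_T\ge a^3-1$, whereas $U_T=O(a^{5/2})$.

## 6 CONCLUSION

Comparing the two outcomes of one duel yields the confidence ellipsoid behind both regret bounds. For LinCDB, none of our three corrections can simply be dropped. For NCDB, we use the same penalty and a similar condition on $k/T$, but give no separate counterexamples. We have not treated the non-additive rewards of [CDB, Appendix F].

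## REFERENCES

- [CDB] *Combinatorial Dueling Bandits.* Manuscript.
- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.
- Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. NeurIPS, 2019.
- F. Chen, J. Qian, A. Rakhlin, N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
- E. Clerico, H. Flynn, W. Kotłowski, G. Neu. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.
- S. Filippi, O. Cappé, A. Garivier, C. Szepesvári. Parametric bandits: the generalized linear case. NeurIPS, 2010.
- J. Kirschner, A. Krause, M. Meziu, M. Mutný. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.
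- J. Lee, S.-Y. Yun, K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. arXiv:2407.13977, 2024.
- J. Mourtada, S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. JMLR, 2022.
- L. Qin, S. Chen, X. Zhu. Contextual combinatorial bandit and its application on diversified online recommendation. SDM, 2014.
- T. Roos, J. Rissanen. On sequentially normalized maximum likelihood models. WITMSE, 2008.
- K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, K. Kawarabayashi. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. AAAI, 2021.
- A. Verma, Z. Dai, X. Lin, P. Jaillet, B. K. H. Low. Neural dueling bandits: preference-based optimization with human feedback. ICLR, 2025.
- J. Ville. *Étude critique de la notion de collectif.* Gauthier-Villars, 1939.
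- W. Zhang, D. Zhou, L. Li, Q. Gu. Neural Thompson sampling. ICLR, 2021.
- D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. ICML, 2020.

## A RELATED WORK

**Combinatorial and Dueling Bandits.** The model and rule (4) come from [CDB], which extends the $k=1$ analysis of Verma et al. (2025). Our optimism step is a rearrangement of theirs. Summing confidence widths through a determinant is standard (Abbasi-Yadkori et al., 2011; Qin et al., 2014). Takemura et al. (2021) treat large widths separately and obtain a tight additive $dk$ term for semi-bandits. We apply that idea to whole rounds. Our penalty plays the role of the projection step of Filippi et al. (2010).

**Confidence Sequences.** Deriving confidence sets from sequential prediction or likelihood ratios is an established method (Abbasi-Yadkori et al., 2012; Lee et al., 2024; Kirschner et al., 2025; Clerico et al., 2025). These analyses integrate over parameters or invoke the regret bound of a forecaster. Chen et al. (2026) rederive self-normalized concentration from an online regression bound and a sub-Gaussian supermartingale.

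Lemma 1 can be viewed as the conversion of Clerico et al. (2025, Theorem 2.2) applied to a form of sequential normalized maximum likelihood (Roos & Rissanen, 2008). The idea of comparing the two logistic fits obtained from the two possible labels is taken from Mourtada & Gaïffas (2022), who use it to bound expected risk for i.i.d. data. Our contribution is to combine these ideas. The comparison costs a power of the one-step determinant ratio, so no forecaster or integral has to be introduced, and the resulting radius fits within the original bonus.

## B THEORETICAL ANALYSIS OF LINCDB

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale starting at $1$ stays below $1/\delta$ forever with probability at least $1-\delta$.

We also use that, for $V\succ0$,

$$\frac{\det(V+\sum_iz_iz_i^\top)}{\det V}\ge1+\sum_i\|z_i\|^2_{V^{-1}},\tag{9}$$

with equality for a single vector. This is $\prod_j(1+\alpha_j)\ge1+\sum_j\alpha_j$ for the eigenvalues $\alpha_j\ge0$ of $V^{-1/2}(\sum_iz_iz_i^\top)V^{-1/2}$.

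### B.1 PROOF OF LEMMA 1

List the individual duels in order as $(z_1,y_1),(z_2,y_2),\dots$, and define

$$F_n(u)=\frac\lambda2\|u\|^2+\sum_{j\le n}\ell_{y_j}(u^\top z_j),\qquad W_n=\frac\lambda\kappa I+\sum_{j\le n}z_jz_j^\top.$$

Let $v_n$ minimize $F_n$. By (P1), the function $F_n(u)-\frac\kappa2\|u\|^2_{W_n}$ is convex. Hence

$$F_n(u)-F_n(v_n)\ge\frac\kappa2\|u-v_n\|^2_{W_n}\quad\text{for all }u.\tag{10}$$

It therefore suffices to bound the excess loss $G_n=F_n(\theta)-F_n(v_n)$, which starts at $G_0=\lambda\|\theta\|^2/2$.

Condition on everything that precedes $y_n$, including $z=z_n$, and put $q=\|z\|^2_{W_{n-1}^{-1}}$. For $y\in\{0,1\}$, let $v^y$ be the value of $v_n$ when $y_n=y$, and let $a_y=z^\top v^y$.

**The two fits are close.** Apply (10) with $y_n=0$ and $u=v^1$, then with $y_n=1$ and $u=v^0$, and add. By (P2), the left sides sum to $a_1-a_0$. Thus

$$a_1-a_0\ge\kappa\|v^1-v^0\|^2_{W_n}\ge\kappa\|v^1-v^0\|^2_{W_{n-1}}.$$

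Cauchy–Schwarz gives $(a_1-a_0)^2\le q\|v^1-v^0\|^2_{W_{n-1}}$. Together these yield

$$0\le a_1-a_0\le q/\kappa.\tag{11}$$

**Sum over the two outcomes.** Since $F_{n-1}(v^y)\ge F_{n-1}(v_{n-1})$, the outcome $y_n=y$ gives

$$G_n-G_{n-1}\le\ell_y(\theta^\top z)-\ell_y(a_y).\tag{12}$$

By (P3), this outcome has probability exactly $e^{-\ell_y(\theta^\top z)}$. The true parameter therefore cancels from the conditional expectation:

$$\mathbb E\,e^{G_n-G_{n-1}}\le e^{-\ell_1(a_1)}+e^{-\ell_0(a_0)}\le1+\mu(a_1)-\mu(a_0)\le1+\frac q{4\kappa}\le(1+q)^{1/(4\kappa)}.$$

The second step is (P3). The third uses (11) and $\dot\mu\le1/4$. The last is Bernoulli's inequality, valid because $4\kappa\le1$.

By (9), $1+q=\det W_n/\det W_{n-1}$. Hence

$$e^{G_n-G_0}\,(\det W_n/\det W_0)^{-1/(4\kappa)}$$

is a nonnegative supermartingale starting at $1$. By (10) and Ville's inequality, with probability at least $1-\delta$, for all $n$,

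$$\kappa^2\|\theta-v_n\|^2_{W_n}\le2\kappa G_n\le\kappa\lambda\|\theta\|^2+2\kappa\log\frac1\delta+\frac12\log\frac{\det W_n}{\det W_0}.$$

Take $n=(t-1)k$, so that $v_n=\theta_t$ and $W_n=V_{t-1}$, and use $2\kappa\le1/2$. $\square$

### B.2 PROOF OF THEOREM 1

The next lemma is deterministic and does not require linear scores.

**Lemma 3.** *Let the super arms follow (4) with $0\le\rho_t\le\rho$. Suppose that for some $\eta\ge0$, all $t\le T$ and all $x,x'\in\mathcal X_t$,*

$$\big|(r^*-r_t)(x)-(r^*-r_t)(x')\big|\le\rho_t\|\psi(x)-\psi(x')\|_{V_{t-1}^{-1}}+\eta.\tag{13}$$

*Then*

$$Reg_T\le\frac32\rho\sqrt{2Tk\gamma_T}+\frac{k\gamma_T}{4\kappa}+\frac32Tk\eta.$$

*The middle term can be omitted if $q_t:=\sum_i\|z_{t,i}\|^2_{V_{t-1}^{-1}}\le2$ for every $t\le T$.*

*Proof.* Fix $t$. Let $\Delta(S)=f(S,r_t)-f(S_t^1,r_t)$, and define $\Delta^*(S)$ in the same way with $r^*$. Let $b(S)$ be the exploration bonus in (4) plus $k\eta$. Summing (13) over positions gives $|\Delta^*-\Delta|\le b$.

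Rule (4) says that $\Delta\le0$ and that $S_t^2$ maximizes $\Delta+b$. Therefore

$$2\,reg_t=2\Delta^*(S_t^*)-\Delta^*(S_t^2)\le2(\Delta+b)(S_t^2)-(\Delta-b)(S_t^2)\le3b(S_t^2)\le3\rho\sqrt{kq_t}+3k\eta.$$

Put $g_t=\gamma_t-\gamma_{t-1}$, so that $g_t\ge\log(1+q_t)$ by (9). If $q_t\le2$, then $q_t\le2\log(1+q_t)\le2g_t$. If $q_t>2$, then $g_t>1$, and (1) gives $reg_t\le kM\le kg_t/(4\kappa)$. In both cases,

$$reg_t\le\frac32\rho\sqrt{2kg_t}+\frac{kg_t}{4\kappa}+\frac32k\eta,$$

and the middle term is needed only in the second case. Sum over $t$, using $\sum_tg_t=\gamma_T$ and $\sum_t\sqrt{g_t}\le\sqrt{T\gamma_T}$. $\square$

*Proof of Theorem 1.* The matrix $\frac\kappa\lambda V_t$ has trace at most $d+tkD^2\kappa/\lambda$. The AM–GM inequality for its eigenvalues gives $\gamma_t\le\Gamma_t$.

On the event of Lemma 1, condition (5) now gives $\|\theta-\theta_t\|_{V_{t-1}}\le\beta_t/\kappa$. By Cauchy–Schwarz, (13) holds with $\eta=0$. Lemma 3 with $\rho=\beta_T/\kappa$ proves (6).

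If $k\le72T$, then $\sqrt{2Tk}\ge k/6$. Since $\beta_T\ge\sqrt{\Gamma_T}$, this gives $U_T/2\ge k\Gamma_T/(4\kappa)$. If instead $\lambda\ge k\kappa D^2/2$, then $q_t\le k\kappa D^2/\lambda\le2$, and the last term of (6) can be omitted. Either way, $Reg_T\le U_T$. $\square$

## C THEORETICAL ANALYSIS OF NCDB

### C.1 FACTS ABOUT THE NEURAL NETWORK

We import two published facts, both also used in [CDB]. They concern only the random initialization and involve no feedback or training. Under Assumption 2, $h_0(x)=0$ on all contexts, and each fact holds with probability at least $1-\delta_0$. Here $c,C>0$ are absolute constants.

**Fact 1** (Zhou et al., 2020, Lemma 5.1; Zhang et al., 2021, Lemma B.3). *If $m\ge CT^4N^4L^6\log(T^2N^2L/\delta_0)/\lambda_0^4$, there is a vector $\theta$ with $\|\theta\|\le B$ such that $r^*(x)=\theta^\top\psi(x)$ on all $TN$ contexts.*

**Fact 2** (Cao & Gu, 2019, Lemma 4.1, in the form of Zhou et al., 2020, Lemma B.4). *Suppose that*

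$$C(mL)^{-3/2}\log^{3/2}(TNL^2/\delta_0)\le R/\sqrt m\le cL^{-6}(\log m)^{-3/2}.$$

*Then, for all contexts $x$ and all $\|u\|\le R$,*

$$|h_u(x)-u^\top\psi(x)|\le CR^{4/3}L^3m^{-1/6}\sqrt{\log m}.$$

### C.2 PROOF OF LEMMA 2

Take $R=\sqrt{2Tk/\kappa}$ and $\delta_0=\delta\kappa^2/8$. Since $k\le N$, a width of the stated polynomial size meets the conditions of both facts and makes the error in Fact 2 at most $\varepsilon$. Condition on an initialization for which both conclusions hold.

In one round, an unordered pair of distinct arms is compared at most twice, because $S_t^1$ has distinct entries. Hence

$$\gamma_T\le\log\det\Big(I+\frac{2\kappa}\lambda\mathbf H'\Big)\le2\widetilde d.\tag{14}$$

Let $\theta_t$ minimize the linear loss (3) on the data that NCDB has collected. Apply Lemma 1 with failure probability $\delta e^{-\kappa^2/2}$, use (14), and take square roots. This gives

$$\|\theta-\theta_t\|_{V_{t-1}}\le\rho-\tfrac12\qquad(t\le T).\tag{15}$$

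The total failure probability is at most $\delta(\kappa^2/4+e^{-\kappa^2/2})\le\delta$.

It remains to compare $u_t$ with $\theta_t$. Both $\mathcal L_t$ and $\mathcal N_t$ are sums of nonnegative terms and are at most $Tk$ at $u=0$. So at either minimizer, every term of its own objective is at most $Tk$. In particular, both minimizers have norm at most $R$, and each of their fitted gaps $a$ satisfies

$$\kappa(|a|-M)_+\le\sqrt{2\kappa Tk}\le Tk.$$

By (2), $|\ell_y'|\le3Tk$ within distance $1$ of such a gap. Switching between the network and its linearization moves a gap by at most $2\varepsilon\le1$. The two objectives therefore differ by at most $6T^2k^2\varepsilon\le\kappa/16$ at both minimizers, and

$$\mathcal L_t(u_t)\le\mathcal N_t(u_t)+\frac\kappa{16}\le\mathcal N_t(\theta_t)+\frac\kappa{16}\le\mathcal L_t(\theta_t)+\frac\kappa8.$$

By (10), $\|u_t-\theta_t\|_{V_{t-1}}\le1/2$. With (15), this gives $\|\theta-u_t\|_{V_{t-1}}\le\rho$. Cauchy–Schwarz and Fact 2, applied at $x$ and $x'$, finish the proof. $\square$

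### C.3 PROOF OF THEOREM 2

On the event of Lemma 2, apply Lemma 3 with $\eta=2\varepsilon$. Using (14) and $3Tk\varepsilon\le1$ gives (8).

If $k\le6T$, then $\rho\ge\sqrt{\widetilde d}/\kappa$ shows that the middle term of (8) is at most $\frac{\sqrt6}2\rho\sqrt{Tk\widetilde d}$. The last claim follows from $3+\sqrt6/2<3\sqrt2$. $\square$

## D DISCUSSION OF OTHER LINK FUNCTIONS

This appendix is not needed for Theorems 1 and 2. It covers the broader preference models mentioned in [CDB].

Let $\mu:\mathbb R\to[0,1]$ be continuously differentiable, with $\dot\mu\ge\kappa$ on an interval $[-M,M]$ containing the true gaps. Take $\ell_y(a)=\Phi(a)-ya$, where $\Phi'$ equals $\mu$ on $[-M,M]$ and continues with slope $\kappa$ outside it. When the fitted gaps lie in this interval, the minimizer of (3) solves the estimating equation [CDB, Eq. 2]. Properties (P1) and (P2) still hold, and hence so do (10)–(12).

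In the notation of Appendix B.1, put

$$p=\mu(\theta^\top z),\qquad s_y=4\kappa(a_y-\theta^\top z),\qquad\pi(s)=\frac{pe^s}{1-p+pe^s}.$$

By (12) and (P1), the outcome $y$ gives $4\kappa(G_n-G_{n-1})\le(y-p)s_y-s_y^2/8$. Hoeffding's lemma states that $1-p+pe^s\le e^{ps+s^2/8}$. Combining it with $\pi'\le1/4$ and (11),

$$\mathbb E\,e^{4\kappa(G_n-G_{n-1})}\le\pi(s_1)+1-\pi(s_0)\le1+q.$$

Thus $e^{4\kappa G_n}/\det W_n$ is a supermartingale, and Lemma 1 follows with the same constants. The bound on $M$ in (1) is replaced by $2\kappa M\le\mu(M)-\mu(-M)\le1$. Theorem 1 therefore holds for this link, with the last term of (6) doubled and $72$ replaced by $18$.
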